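# Belief Drift Analysis: Provable Label-Free Extraction of Linearly Represented Binary Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept Component Analysis (ConCA) models the representation of a language model as a linear mixture of concept log-posteriors, and leaves open whether the mixture can be undone. We show that Bayes' rule can do the work usually assigned to sparsity or independence. We study binary concepts whose log-odds are linear in the representation up to a bounded error. We assume that prompts can move the representation in every direction, that text keeps supplying evidence about the concept, and that each token moves the representation a bounded distance. Under these conditions, a label-free algorithm that writes prompts and samples continuations returns a short list of directions that covers every such concept. Its running time is polynomial in the dimension and in the parameters of the assumptions. The concepts may be dense, dependent, and more numerous than the dimensions. Under the same conditions, their margins (evidence rate divided by probe norm) satisfy $\sum_j\gamma_j^2\le\sqrt{\pi/2}$. Independent orthogonal concepts already approach the value $1$, so superposition enlarges this budget by less than 26%. Finally, without the three conditions, a model with a finite vocabulary has only finitely many binary concepts that have exactly affine log-odds and are eventually determined by the text.

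## 1 Introduction

A language model that has read part of a document holds beliefs about it, such as its language, its topic, or the intent of its writer. Linear probes often read these beliefs from the model's activations. A probe needs labels, however, so it finds only concepts that someone has thought to ask about. Unsupervised concept extraction aims to find the others. For auditing a model, one would also like a guarantee that none has been missed.

### 1.1 Revisiting ConCA for Concept Extraction

**From SAEs to ConCA.** Sparse autoencoders (SAEs) write activations as sparse combinations of learned directions (Elhage et al., 2022; Bricken et al., 2023). Liu et al. (2026) give the features a probabilistic meaning. Starting from discrete latent concepts $z_1,\dots,z_\ell$, they argue that the representation of a context $x$ satisfies

$$f(x)\approx \mathbf A\big[[\log p(z_1\mid x)]_{z_1};\dots;[\log p(z_\ell\mid x)]_{z_\ell}\big]+\mathbf b. \tag{1}$$

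Their method, ConCA, trains a linear encoder to invert Eq. 1.

**Hypotheses behind unmixing.** This inversion is ill-posed. ConCA regularizes it with a sparsity penalty, and its authors leave unique recovery to future work. Standard recovery theorems restrict how concepts occur together, through sparsity, independence, or variation across environments (Appendix A).

### 1.2 Motivation and Contributions

> **Problem.** Can all linearly represented concepts be found without labels, sparsity, or independence? How many can there be?

**A closer look at posteriors.** Unmixing methods treat the sources in Eq. 1 as arbitrary signals. But posteriors obey a law of motion. When a model is confident about a concept and continues the text, its log-odds move away from zero on average. The expected motion of the representation, which we call its *drift*, therefore points away from the concept's decision hyperplane on both sides. This can be observed without knowing what the concept means.

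**Contributions.** We prove three results for binary concepts. The first two assume log-odds that are linear up to a bounded error, together with the diversity, evidence and bounded-step conditions of Sec. 2.2.

- **Recovery (Theorem 3.1).** A polynomial-time algorithm with prompt access lists directions close to all such concepts. Each of these directions yields its concept's posterior in any context. The list has dimension-free length, but may contain extra directions.
- **Capacity (Theorem 2.2).** The concepts obey a Bessel-type inequality, although they need not be orthogonal. Margins of at least $1/\mathrm{poly}(m)$ allow only $\mathrm{poly}(m)$ concepts in dimension $m$. Quadratically many can occur (Proposition 4.2).
- **Finiteness (Theorem 2.3).** For exactly affine log-odds and concepts that the text eventually determines, the three conditions can be dropped. A label-free criterion characterizes these concepts, and it has finitely many solutions.

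## 2 What Does Bayes' Rule Impose on Representations?

### 2.1 Preliminary: Concepts and Probes

A language model gives probabilities $p(y\mid x)>0$ for tokens $y$ in a finite vocabulary $\mathcal V$ and contexts $x\in\mathcal V^*$. These define a random infinite text $x_1x_2\cdots$. A *representation* is any map $f:\mathcal V^*\to\mathbb R^m$, such as a layer, a projection of a layer, or activations summed over positions. Norms are Euclidean, and $\sigma(s)=1/(1+e^{-s})$.

**Definition 2.1.** A *concept* is a random variable $z\in\{0,1\}$, jointly distributed with the text, whose log-odds

$$s(x)=\log\frac{p(z=1\mid x)}{p(z=0\mid x)}$$

are finite for every $x$. We identify concepts whose log-odds agree up to a global sign. The concept is *linearly represented*, with probe $w$ and error $\eta$, if

$$|s(x)-\langle w,f(x)\rangle|\le\eta\qquad\text{for all }x.$$

The error need not be small, and it absorbs any intercept. If a linear encoder recovers both log-posteriors of $z$ up to a bounded error, as ConCA intends, then $z$ is linearly represented. The representation may also contain information unrelated to any concept.

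### 2.2 Linearly Represented Concepts Share a Fixed Budget

We use three conditions.

- **(i) Diversity Condition.** There are $\rho>0$ and a finite set $\mathcal P$ of phrases of length at most $T_0$ such that, for every context $x$ and unit vector $v$, some $\mathbf y\in\mathcal P$ has $\langle v,f(x\mathbf y)-f(x)\rangle\ge\rho$.
- **(ii) Evidence Condition.** For the concept $z$, there are $\kappa>0$ and an integer $T\ge1$ such that, after every context $x$, the laws $P_1,P_0$ of the next $T$ tokens given $z=1$ and $z=0$ satisfy $\mathrm{KL}(P_1\|P_0)\ge\kappa T$ and $\mathrm{KL}(P_0\|P_1)\ge\kappa T$.
- **(iii) Bounded Step Condition.** $f(\varnothing)=0$, and $\|f(xy)-f(x)\|\le1$ for every context $x$ and token $y$.

The *direction* of the concept is $u=w/\|w\|$, and its *margin* is $\kappa/\|w\|$. Lemma D.2 shows that $w\ne0$.

**Theorem 2.2.** Assume (i) and (iii). Let $z_1,z_2,\dots$ be distinct linearly represented concepts satisfying (ii), each with its own $\eta,\kappa,T$. Then their margins satisfy

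$$\sum_j\gamma_j^2\le\sqrt{\pi/2}\qquad\text{and}\qquad\sum_j\gamma_j\le\sqrt{\pi m/2}. \tag{2}$$

In particular, at most $\sqrt{\pi/2}\,\min\{\gamma^{-2},\sqrt m/\gamma\}$ of them have margin at least $\gamma$.

The bounds depend neither on the vocabulary nor on the probe errors. Both inequalities in Eq. 2 are optimal up to the factor $\sqrt{\pi/2}<1.26$ (Proposition 4.1).

**Justification for the Conditions.** Condition (i) says that available phrases push the representation in all directions. It is the strongest of the three, since it lets prompts reach a neighborhood of every point of $\mathbb R^m$. It says nothing about how often natural text goes there. Condition (ii) is a uniform, quantitative form of the requirement $H(z\mid x)\to0$ in Liu et al. (2026). It holds automatically when tokens are i.i.d. given the latent vector and different latent vectors have different token distributions (Appendix C). Condition (iii) is a choice of origin and scale once the steps are bounded.

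> **Inspiration.** Exponentially many nearly orthogonal directions fit in $\mathbb R^m$. But a single drift vector must lead away from all decision hyperplanes at once, in every cell that they cut out. This limits their number, and it also shows where they are.

### 2.3 Exact Probes Are Finite in Number

For exact probes, Bayes' rule removes the continuous ambiguity of unmixing even when the conditions above fail.

**Theorem 2.3.** Fix any language model and representation as in Sec. 2.1. A function $q(x)=\sigma(\langle w,f(x)\rangle+c)$ is the posterior of a concept with $H(z\mid x_{1:t})\to0$ if and only if

$$q(x)=\sum_y p(y\mid x)\,q(xy)\quad\text{for all }x, \tag{3}$$

and $\lim_t q(x_{1:t})\in\{0,1\}$ almost surely. There are only finitely many such functions.

The equivalence is standard martingale theory. The content is finiteness, and it depends on reading probabilities in the log domain. To see this, let the tokens be the binary digits of a uniform $\Theta\in[0,1]$, and let $a$ be the number spelled by the first $t$ digits. Then $p(\Theta\le c\mid x)$ is $c\,2^t-2^ta$, clipped to $[0,1]$. A clipped linear readout of $f(x)=(2^t,2^ta)$ thus gives a continuum of exact posteriors.

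## 3 Belief Drift Analysis: Extracting Concepts Without Labels

For a continuation $y_{1:n}$ sampled from the model, define the *drift*

$$d_n(x)=\tfrac1n\,\mathbb E\big[f(xy_{1:n})-f(x)\mid x\big].$$

One continuation gives an unbiased estimate of $d_n(x)$, of norm at most $1$.

### 3.1 Challenges in Designing the Method

> **Key Challenges.** ① For each concept, we know only one inequality about one unknown component of the drift. The drift may otherwise vary wildly, and may depend on the whole history of the prompt. ② The decision hyperplanes can cut space into exponentially many cells, so we cannot visit them all.

For ①, we fix a deterministic rule that assigns a prompt to each target point. The drift then becomes a bounded vector field on $\mathbb R^m$ whose normal component jumps across each concept's hyperplane. For ②, we show that such a jump forces a sizable high-frequency Fourier coefficient in the concept's direction, whatever the rest of the field does. We then search for these coefficients.

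### 3.2 Algorithm and Guarantee

The algorithm has four steps, whose parameters are set in Appendix F.

1. **Query.** Given $g\in\mathbb R^m$, greedily write a prompt whose representation is near $Rg$, for a large scale $R$. Sample a continuation to estimate its drift.
2. **Locate.** Use correlations between pairs of queries to find the high frequencies of the drift field. Normalize them to obtain candidate directions.
3. **Prune.** Keep the candidates across which the drift measurably jumps, and remove near-duplicates.
4. **Label.** For a surviving direction $v$, label a continuation of any context $x$ by

$$\hat z_v=\mathbf 1\{\langle v,f(xy_{1:n})-f(x)\rangle>0\}.$$

We count real arithmetic operations, Gaussian samples, token samples and evaluations of $f$.

**Theorem 3.1.** Assume (i) and (iii), with $\mathcal P$ and $\rho$ known. Given $T,\eta$ and $0<\kappa\le L$, let $\mathcal C$ be the set of all concepts that satisfy (ii) with $(\kappa,T)$ and have a probe of norm at most $L$ and error at most $\eta$. Put $\gamma=\kappa/L$, and let $0<\varepsilon\le\gamma/2$ and $0<\delta<1$. The algorithm runs in time

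$$\mathrm{poly}\big(m,|\mathcal P|,T_0,1/\rho,T,L,1/\kappa,\eta,1/\varepsilon,\log(1/\delta)\big).$$

With probability at least $1-\delta$, it returns $O(\gamma^{-3}\varepsilon^{-3/2})$ unit vectors such that, for every $z\in\mathcal C$, some returned $v$ has both of the following properties.

**(a)** It is within $\varepsilon$ of the direction of $z$.

**(b)** For every context $x$ and every positive multiple $n$ of $T$ with $n\ge16\eta/\kappa$,

$$\Pr(\hat z_v\ne z\mid x)\le\exp\!\Big(-\frac{n\kappa^2}{32\,T(L+2\eta)^2}\Big). \tag{4}$$

By (b), averaging $\hat z_v$ over continuations estimates the true posterior $p(z=1\mid x)$ to any additive accuracy, in time polynomial in the inverse accuracy. This holds even when the probe error $\eta$ is large. The prior log-odds of a concept enter only through $\eta$, so a concept of prior probability $\alpha$ costs a polynomial in $\log(1/\alpha)$. A passive sample needs about $1/\alpha$ documents to contain it once.

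| Aspect | Sparse ConCA | Belief drift analysis |
|---|---|---|
| Access | Stored activations | Chosen prompts and continuations |
| Unmixing principle | Sparse posteriors | Bayes' rule, with (i)–(iii) |
| Concepts | Discrete | Binary |
| Recovery guarantee | Left open | A short list covering all of $\mathcal C$ |

## 4 Examples

The first example tests the constants in Theorem 2.2. The second shows that our conditions allow dense superposition far beyond the dimension. Both are verified in Appendix H.

**Proposition 4.1.** For every $m$ and $0<c<1$, there is a model satisfying (i)–(iii) with $m$ independent concepts that have exact orthogonal probes and margins $c/\sqrt m$.

**Proposition 4.2.** For every $m\ge2$, there is a model with $2m$ tokens, satisfying (i)–(iii), in which $f_a(x)-f_b(x)$ is the exact log-odds of a concept for every pair $a<b$. Here $\mathcal P=\mathcal V$, $T=T_0=1$, and $1/\rho$ and $1/\kappa$ are polynomial in $m$.

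These $\binom m2$ concepts are the pairwise comparisons of a ranking. They are dependent, and each is active with probability $1/2$. Theorem 3.1 finds all of them in time $\mathrm{poly}(m)$.

## 5 Conclusion

Reading features as log-posteriors ties them to the text that the model goes on to produce. For linearly represented binary concepts under Conditions (i)–(iii), this tie is enough to list all of them efficiently and to bound their total margin within a small constant factor. For exact probes of concepts that the text eventually determines, it always leaves a finite set.

# Appendix

## A Related Work

**Identifiable concept extraction.** Dictionary learning recovers sparse sources (Spielman et al., 2012; Arora et al., 2014), and independent component analysis recovers independent ones (Comon, 1994). Rajendran et al. (2024) use several concept-conditional datasets. Squires and Ravikumar (2026) unify a range of identifiability results. Theorem 3.1 instead uses prompt access and the fact that the sources are beliefs.

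**Capacity of superposition.** Garg et al. (2026) show that $O(k^2\log\ell)$ dimensions suffice to read $\ell$ features linearly, at fixed accuracy, when at most $k$ are active. Theorem 2.2 shows that this exponential capacity is unavailable to log-odds with inverse-polynomial margins under (i)–(iii). Our geometric step is related to the surface-to-volume estimates for wide cones of Bonifas et al. (2014) and Dadush and Hähnle (2016). Dadush et al. (2025) prove a polynomial bound on the number of non-collinear columns of a matrix with bounded circuit imbalance.

**Feature extraction by queries.** A. Liu (2025) recovers overcomplete features from queries to a function that is uniformly close to a sum of ridge functions. The drift need not be close to such a sum, so that theorem does not apply. We borrow his two-point estimator of Fourier mass and his use of random projections to isolate a frequency. The search strategy goes back to Goldreich and Levin (1989) and to sparse Fourier transforms (Hassanieh et al., 2012).

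**Consistency of beliefs.** Burns et al. (2023) seek probes that are consistent under negation, and Farquhar et al. (2023) show that arbitrary binary features can pass that test. Martingale consistency has been used to examine model outputs (Falck et al., 2024) and as a training objective (Gögl et al., 2026). The drift of a log-likelihood ratio is classical (Wald, 1947). Theorem 2.3 combines the study of sigmoid poles, as in Fefferman (1994), with an integer-point argument in the style of Bombieri and Pila (1989).

## B Limitations and Discussion

**Theoretical limitations.** Linear representation is a hypothesis here. Our concepts are binary properties of the whole text, and no theorem says that a human would find them meaningful.

Condition (i) makes $f$ unbounded, so it best suits accumulated activations. Conditions (i)–(iii) cannot hold at all lengths for the input to a softmax with distinct token vectors, because that softmax becomes deterministic along generic rays. The proof of Theorem 3.1(a) uses the assumptions only on contexts of polynomial length. Theorem 2.2 uses all lengths, and Theorem 2.3 applies to any layer.

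**Methodological limitations.** The list may contain directions that are not concepts. The running time is a polynomial of high degree, and we report no experiments. Theorem 2.3 gives neither an algorithm nor a tolerance to error.

## C Comparison with the Result of Liu et al. (2026)

In the mixing matrix constructed by Liu et al. (2026), the columns belonging to each concept sum to zero, since they are linear images of differences of probability vectors. For binary concepts, Eq. 1 therefore reads $f\approx\mathbf A'(s_1,\dots,s_\ell)^\top+\mathbf b$. If $\mathbf A'$ is injective and the error is bounded, every $z_i$ satisfies Definition 2.1. Their analysis ends with this mixture, and ours concerns undoing it.

Condition (ii) holds when their latent model generates each token. Let $\mathbf z\in\{0,1\}^\ell$ have any prior of full support. Let tokens be i.i.d. given $\mathbf z$, with positive, pairwise distinct laws. Choose $h>0$ such that $\sum_y\sqrt{p(y\mid\mathbf z)p(y\mid\mathbf z')}\le e^{-h}$ for $\mathbf z\ne\mathbf z'$.

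For each $z_i$, the laws $P_1$ and $P_0$ are mixtures of $2^{\ell-1}$ product laws. Hence $\sum\sqrt{P_1P_0}\le2^{\ell-1}e^{-hT}$. By Jensen's inequality, both divergences are at least $-2\log\sum\sqrt{P_1P_0}$. This is at least $hT$ once $T\ge2\ell/h$. Condition (i) remains a separate assumption.

## D Lemmas on Prompts and Continuations

Throughout this section, (iii) holds. In Lemmas D.2 and D.3, $z$ is linearly represented and satisfies (ii), and $\Delta=f(xy_{1:n})-f(x)$. Thus $\|\Delta\|\le n$.

**Lemma D.1 (Prompts reach every region).** Under (i), for every $v\in\mathbb R^m$, a greedy rule builds a context $x(v)$ of at most $2\|v\|/\rho$ phrases with $\|f(x(v))-v\|\le r:=T_0^2/\rho$.

*Proof.* Start from the empty context. While the distance $D$ to $v$ exceeds $r$, append the phrase that minimizes the new distance $D'$, breaking ties in a fixed order. By (i) and (iii),

$$D'^2\le D^2-2\rho D+T_0^2\le D^2-\rho D\le(D-\rho/2)^2.$$

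Since $D>r\ge\rho$, each step gains at least $\rho/2$. ∎

**Lemma D.2 (Confident beliefs drift outward).** Let $n$ be a positive multiple of $T$ with $\kappa_n:=\kappa-2\eta/n>0$. Then $\|w\|\ge\kappa_n$, and whenever $s(x)\neq0$,

$$\operatorname{sign}(s(x))\,\langle u,d_n(x)\rangle\ge\frac{\kappa_n}{\|w\|}-2e^{-|s(x)|}.$$

**Intuition.** A model that is nearly sure of $z=1$ writes text distributed nearly as it is under $z=1$. Such text is, on average, further evidence for $z=1$.

*Proof.* Let $P_1,P_0$ now denote the conditional laws of the next $n$ tokens. Bayes' rule gives

$$s(xy_{1:n})-s(x)=\log\frac{P_1(y_{1:n})}{P_0(y_{1:n})}. \tag{5}$$

By (ii) and the chain rule, this has mean at least $\kappa n$ under $P_1$. It differs from $\langle w,\Delta\rangle$ by at most $2\eta$. Hence $\mathbb E_{P_1}\langle w,\Delta\rangle\ge\kappa_nn$, which implies $\|w\|\ge\kappa_n$.

The continuation has law $qP_1+(1-q)P_0$, where $q=\sigma(s(x))$. Therefore

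$$\langle w,d_n(x)\rangle\ge q\kappa_n-(1-q)\|w\|\ge\kappa_n-2(1-q)\|w\|.$$

For $s(x)>0$, use $1-q\le e^{-s(x)}$. For $s(x)<0$, replace $z$ by $1-z$. ∎

**Lemma D.3 (A rough direction gives accurate labels).** Suppose $\|w\|\le L$ and $\|v-u\|\le\kappa/(2L)$. Then Eq. 4 holds for all $x$ and all positive multiples $n\ge16\eta/\kappa$ of $T$. Moreover, distinct linearly represented concepts satisfying (ii) have non-parallel directions.

*Proof.* Condition on $x$ and $z=1$; the other case is symmetric. Eq. 5 is a sum of $n/T$ block increments. Each has conditional mean at least $\kappa T$ and absolute value at most $(L+2\eta)T$. By the Azuma–Hoeffding inequality, the sum exceeds $3\kappa n/4$, except with the probability in Eq. 4. In that case $\langle w,\Delta\rangle>5\kappa n/8$, and so

$$\langle v,\Delta\rangle>\frac{5\kappa n}{8L}-\frac{\kappa n}{2L}>0.$$

Now take $x=\varnothing$. By Borel–Cantelli and (iii), $\langle u,f(x_{1:t})\rangle$ tends almost surely to $+\infty$ if $z=1$ and to $-\infty$ if $z=0$. So $u$ determines $z$ as a function of the text, and $-u$ determines $1-z$. ∎

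## E Proof of Theorem 2.2

**Intuition.** Choose one drift vector in each cell. The resulting field has a source on every concept's hyperplane, and the divergence theorem limits the total source of a bounded field.

*Proof.* It suffices to treat a finite family. By Lemma D.3, the hyperplanes $u_j^\perp$ are distinct. They cut space into open cones $C$. Let $\epsilon_j(C)$ be the sign of $\langle u_j,\cdot\rangle$ on $C$.

**Step 1 (One vector per cell).** Fix $v\in C$ and a large common multiple $n$ of the block lengths. By Lemma D.1, $\epsilon_j(C)s_j(x(Rv))\to\infty$ for every $j$ as $R\to\infty$. Take a limit point of $d_n(x(Rv))$, first as $R\to\infty$ and then as $n\to\infty$. By Lemma D.2, this gives a vector $\mu_C$ with

$$\|\mu_C\|\le1,\qquad \epsilon_j(C)\langle u_j,\mu_C\rangle\ge\gamma_j\quad\text{for all }j. \tag{6}$$

Projection onto the span of the $u_j$ preserves Eq. 6, so we work in this span.

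**Step 2 (Divergence theorem).** Let $\varphi$ be the density of $g\sim N(0,\Sigma)$, with $\Sigma$ positive definite. A facet of $C$ lying in $u_j^\perp$ has inward normal $\epsilon_j(C)u_j$. Hence

$$\int_C\langle\mu_C,-\nabla\varphi\rangle=\sum_j\epsilon_j(C)\langle u_j,\mu_C\rangle\int_{\partial C\cap u_j^\perp}\varphi.$$

Sum over $C$. Almost every point of $u_j^\perp$ lies on the boundary of exactly two cells, and $\int_{u_j^\perp}\varphi=(2\pi u_j^\top\Sigma u_j)^{-1/2}$. Eq. 6 gives

$$\sqrt{\frac2\pi}\sum_j\frac{\gamma_j}{\sqrt{u_j^\top\Sigma u_j}}\le\mathbb E\|\Sigma^{-1}g\|\le\sqrt{\operatorname{tr}\Sigma^{-1}}. \tag{7}$$

Taking $\Sigma=I$ proves the second inequality in Eq. 2.

**Step 3 (An adapted covariance).** Order the concepts so that $\gamma_1\ge\gamma_2\ge\cdots$. Let $J$ consist of the indices $i$ for which $u_i$ is outside the span of its predecessors. These vectors form a basis, so every sign pattern $(\epsilon_i)_{i\in J}$ occurs on some cell $C$. For that cell,

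$$\sum_{i\in J}\gamma_i^2\le\Big\langle\mu_C,\sum_{i\in J}\epsilon_i\gamma_iu_i\Big\rangle\le\Big\|\sum_{i\in J}\epsilon_i\gamma_iu_i\Big\|.$$

Over uniform signs, the mean square of the right side is $\sum_{i\in J}\gamma_i^2$. Thus $\sum_{i\in J}\gamma_i^2\le1$.

Let $(e_i)_{i\in J}$ be the Gram–Schmidt orthonormalization of this basis, and set $\Sigma=\sum_{i\in J}\gamma_i^{-2}e_ie_i^\top$. Then $\operatorname{tr}\Sigma^{-1}\le1$. Each $u_j$ is a combination of the $e_i$ with $i\le j$, so $u_j^\top\Sigma u_j\le\gamma_j^{-2}$. Eq. 7 now gives the first inequality. ∎

## F Proof of Theorem 3.1

Let $g\sim N(0,I_m)$, and let $F:\mathbb R^m\to\mathbb R^m$ be measurable with $\|F\|\le1$. Call a unit vector $u$ a *wall* of $F$ if

$$\Pr\big(\operatorname{sign}(\langle u,g\rangle)\,\langle u,F(g)\rangle<\gamma/2\big)\le\beta.$$

**Lemma F.1 (Finding all walls).** Let $\gamma,\varepsilon\in(0,1]$. Suppose that we can draw independent unbiased estimates of $F$, of norm at most $1$, at chosen points. For some $\beta=1/\mathrm{poly}(m,1/\gamma,1/\varepsilon)$, there is an algorithm running in time $\mathrm{poly}(m,1/\gamma,1/\varepsilon,\log(1/\delta))$ that, with probability $1-\delta$, returns $O(\gamma^{-3}\varepsilon^{-3/2})$ unit vectors, with one within $\varepsilon$ of every wall.

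**Intuition.** The Fourier mass created by a jump decays only polynomially with frequency. A random projection to eight dimensions suppresses distant frequencies at a faster polynomial rate.

*Proof.* For a large absolute constant $C_1$, set

$$B=\frac{200}{\gamma\varepsilon^{3/2}},\qquad\theta=\frac{\gamma}{6B^2},\qquad\varepsilon_1=\frac\theta{16},\qquad\Lambda=\frac{C_1m^2}{\gamma\varepsilon_1^2},$$

$$A=\frac{24\Lambda^2}\gamma,\qquad\tau=\frac\gamma{12A},\qquad\beta=\frac{\gamma}{100A^2}.$$

Note that $1\le B\le A$. For $1\le a\le A$ and a unit vector $v$, define

$$\psi_a(t)=te^{-a^2t^2/2},\qquad S_a(v)=\mathbb E\big[\langle v,F(g)\rangle\,\psi_a(\langle v,g\rangle)\big].$$

We have $|\psi_a|\le1$ and $\mathbb E|\psi_a(\langle v,g\rangle)|=\sqrt{2/\pi}/(1+a^2)\ge0.39/a^2$. So every wall satisfies

$$S_a(u)\ge\frac{0.39\,\gamma}{2a^2}-2\beta\ge\frac\gamma{6a^2}. \tag{8}$$

**Step 1 (A wall has a high frequency).** Fix a wall $u$. Put $H(\lambda)=\mathbb E[\langle u,F(g)\rangle\sin(\lambda\langle u,g\rangle)]$, an odd function bounded by $1$. For $\lambda\sim N(0,A^2)$, we have $\mathbb E[\lambda\sin\lambda t]=A^2\psi_A(t)$. Eq. 8 therefore gives $\mathbb E[\lambda H(\lambda)]\ge\gamma/6$.

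The range $|\lambda|<\Lambda$ contributes at most $\Lambda^2/A=\gamma/24$. The range $|\lambda|>A^2$ contributes at most $\mathbb E\lambda^4/A^6=3/A^2\le\gamma/24$. Since $\mathbb E|\lambda|\le A$, some $\lambda\in[\Lambda,A^2]$ has $|H(\lambda)|\ge\tau$. For $\xi=\lambda u$, this gives

$$\big\|\mathbb E[F(g)e^{-i\langle\xi,g\rangle}]\big\|\ge\tau. \tag{9}$$

**Step 2 (Measuring Fourier mass).** Let $\varphi$ be the density of $g$, and let $\widehat G$ be the unitary Fourier transform of $G=F\sqrt\varphi$. The measure $\nu(d\zeta)=\|\widehat G(\zeta)\|^2d\zeta$ has mass at most $1$. Plancherel's theorem gives

$$\int e^{i\langle t,\zeta\rangle}\nu(d\zeta)=e^{-\|t\|^2/8}\,\mathbb E\langle F(g+t/2),F(g-t/2)\rangle.$$

For a $9\times m$ matrix $V$ and $c\in\mathbb R^9$, put $M(V,c)=\int e^{-\|V\zeta-c\|^2/8}\nu(d\zeta)$. With $\omega\sim N(0,I_9/4)$ and $t=V^\top\omega$,

$$M(V,c)=\mathbb E\big[\cos\langle\omega,c\rangle\,e^{-\|t\|^2/8}\langle F(g+t/2),F(g-t/2)\rangle\big].$$

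Two queries thus give an unbiased estimate of $M(V,c)$ in $[-1,1]$.

Suppose $\|V\|_{\rm op}^2\le2$ and $\|V\xi-c\|^2\le9/4$. The squared Fourier transform of $\sqrt\varphi$ is the density of $Z\sim N(0,I_m/4)$. Apply Plancherel's theorem to Eq. 9, and then Cauchy–Schwarz with the weight that defines $M$. This yields

$$\tau^2\le M(V,c)\,\mathbb E e^{\|V(\xi+Z)-c\|^2/8}\le M(V,c)\,e^{9/16}(4/3)^{9/2}\le7M(V,c). \tag{10}$$

**Step 3 (Locating the frequency).** Draw an $8\times m$ matrix $U$ with independent $N(0,1/(32m))$ entries. Let $V_i$ be $U$ with the $i$th coordinate vector appended as a ninth row. Let $\mathcal I$ be the set of integers of absolute value at most $A^2+1$.

For each $k\in\mathcal I^8$ and $i\le m$, choose $b_i\in\mathcal I$ to maximize an estimate of $M(V_i,(k,b_i))$ accurate to $\tau^2/28$. If $b=(b_1,\dots,b_m)\ne0$, record the candidate $b/\|b\|$.

To analyze this, let $D=C_2\sqrt m\,\tau^{-1/4}$ for a large absolute constant $C_2$. For every vector $v$, we have $\mathbb E e^{-\|Uv\|^2/16}=(1+\|v\|^2/(256m))^{-4}$. Also $\mathbb E\|U\|_F^2=1/4$. By two applications of Markov's inequality, with probability at least $1/2$ we have $\|U\|_{\rm op}\le1$ and

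$$\int_{\|\zeta-\xi\|\ge D}e^{-\|U(\zeta-\xi)\|^2/16}\nu(d\zeta)\le4(256m/D^2)^4.$$

On this event, take $k$ to be $U\xi$ rounded to integers. Eq. 10 applies when $b_i$ is $\xi_i$ rounded, so the chosen $b_i$ has $M(V_i,(k,b_i))\ge\tau^2/14$.

Suppose $|b_i-\xi_i|>2D$. Split the integral defining $M$ at $\|\zeta-\xi\|=D$, and use $\|U\zeta-k\|^2\ge\|U(\zeta-\xi)\|^2/2-2$. For large $C_2$,

$$M(V_i,(k,b_i))\le e^{-D^2/8}+4e^{1/4}(256m/D^2)^4<\tau^2/14,$$

a contradiction. Hence $\|b-\xi\|\le2D\sqrt m$. For large $C_1$, it follows that $b\neq0$ and

$$\Big\|\frac b{\|b\|}-u\Big\|\le\frac{4D\sqrt m}\Lambda=O\Big(\frac m{\sqrt{\gamma\Lambda}}\Big)\le\varepsilon_1.$$

The set of walls has an $\varepsilon_1$-net consisting of at most $(3/\varepsilon_1)^m$ walls. Repeat this step with $O(m\log(3/\varepsilon_1)+\log(2/\delta))$ independent matrices. With probability $1-\delta/2$, every wall is then within $2\varepsilon_1$ of a candidate.

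**Step 4 (Pruning).** Since $|\psi_B'|\le1$, the score $S_B$ is 2-Lipschitz on the sphere. By Eq. 8, a candidate within $2\varepsilon_1$ of a wall has score at least $3\theta/4$.

Estimate every score to within $\theta/4$, and keep the candidates whose estimate is at least $\theta/2$. Among them, choose a maximal set $v_1,\dots,v_N$ with $\|v_j\pm v_k\|\ge\varepsilon/2$ for $j\ne k$. Return all $\pm v_j$. Every wall is within $2\varepsilon_1+\varepsilon/2\le\varepsilon$ of this list.

It remains to bound $N$. With $c_{jk}=\langle v_j,v_k\rangle$, a two-dimensional Gaussian integral gives

$$\mathbb E\big[\psi_B(\langle v_j,g\rangle)\psi_B(\langle v_k,g\rangle)\big]=c_{jk}\big((1+B^2)^2-B^4c_{jk}^2\big)^{-3/2}.$$

For $j\ne k$, we have $1-c_{jk}^2\ge\varepsilon^2/8$. Every $v_j$ has score at least $\theta/4$, so Cauchy–Schwarz gives

$$\frac{N^2\theta^2}{16}\le\mathbb E\Big\|\sum_j\psi_B(\langle v_j,g\rangle)v_j\Big\|^2\le\frac N{B^3}+\frac{23N^2}{B^6\varepsilon^3}.$$

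By the choice of $B$, the last term is at most half the left side. Thus $N\le1152B/\gamma^2=O(\gamma^{-3}\varepsilon^{-3/2})$.

The algorithm estimates polynomially many bounded means to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many queries make all estimates accurate with probability $1-\delta/2$. ∎

*Proof of Theorem 3.1.* Take $\beta$ from Lemma F.1. Let $n$ be the least positive multiple of $T$ with $n\ge16\eta/\kappa$, and put

$$R=\frac2\beta\Big(r+\frac{2(\eta+\log(6/\gamma))}\kappa\Big).$$

Define $F(g)=d_n(x(Rg))$ if $\|g\|^2\le2m/\beta$, and $F(g)=0$ otherwise. By Lemma D.1, an unbiased estimate of $F(g)$ takes polynomial time.

Let $z\in\mathcal C$ have direction $u$. With probability at least $1-\beta$, both $\|g\|^2\le2m/\beta$ and $|\langle u,g\rangle|\ge\beta/2$ hold. Lemma D.2 gives $\|w\|\ge\kappa/2$. On this event, $s(x(Rg))$ therefore has the sign of $\langle u,g\rangle$ and absolute value at least $\log(6/\gamma)$. By Lemma D.2 again,

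$$\operatorname{sign}(\langle u,g\rangle)\,\langle u,F(g)\rangle\ge\frac{7\gamma}8-\frac\gamma3\ge\frac\gamma2.$$

So the direction of every concept in $\mathcal C$ is a wall of the same field $F$. Lemma F.1 proves (a), and Lemma D.3 proves (b). ∎

## G Proof of Theorem 2.3

We use two published facts.

- Every set definable in the real field with exponentiation is a finite union of definable connected analytic manifolds, called cells (Wilkie, 1996; van den Dries and Miller, 1994).
- If $\theta_0$ is a non-isolated point of a real analytic set $W$, there is a curve $\theta(\tau)$, analytic near $0$, with $\theta(0)=\theta_0$ and $\theta(\tau)\in W\setminus\{\theta_0\}$ for small $\tau>0$ (Łojasiewicz, 1965).

Let $E$ be a finite-dimensional real space of holomorphic functions on $|\tau|<3$ that are real on the real axis. Assume that $E$ contains the constants. In this section, the norm of a function is its supremum on $|\tau|\le2$.

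**Lemma G.1 (Steep sigmoids cannot be averages).** For every $M$ there is $R$ with the following property. Suppose $s,s_y\in E$, $\|s\|\ge R$, $\min_{[0,1]}|s|\le M$, and

$$\sigma(s)=\sum_{y\in\mathcal V}p_y\,\sigma(s_y)\quad\text{on }[0,1],$$

where $p$ is a positive probability vector. Then $s_y=s$ for every $y$.

**Intuition.** A steep sigmoid has many complex poles. Another sigmoid that shares many of them must be a rescaled copy or much steeper, and in either case its residues are too small.

*Proof.* Take a sequence of counterexamples with $\|s\|\to\infty$. We suppress its index and pass to subsequences freely. Delete the terms with $s_y=s$ and renormalize the remaining weights. The identity extends to an identity of meromorphic functions. Constant $s_y$ contribute no poles, so we consider only the others.

**Step 1 (Limits).** We may assume $s/\|s\|\to h$. The function $h$ is nonzero and vanishes somewhere in $[0,1]$, so it is nonconstant. We may also assume that each $s_y'/\|s_y'\|$ has a nonzero limit.

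By the open mapping theorem, $\operatorname{Re}h$ vanishes at infinitely many points of $|\tau|<2$. Choose such a point $\zeta$ where neither $h'$ nor any of these limits vanishes. We may assume $s_y'/s'\to\lambda_y\in\mathbb C\cup\{\infty\}$ at $\zeta$. The same limit then holds along any sequence of points tending to $\zeta$.

**Step 2 (Poles).** By compactness and Hurwitz's theorem, there is $n_0\ge1$ such that every nonzero function in the complex span of $E$ has at most $n_0$ zeros in $|\tau|\le2$. Let $B$ be twice the product of the denominators of the rational $\lambda_y$.

Eventually, $s/\|s\|$ maps a fixed neighborhood of $\zeta$ injectively onto a set containing a fixed neighborhood of $h(\zeta)\in i\mathbb R$. Hence there are integers $K\equiv1\pmod B$ and points $\zeta_j\to\zeta$ with

$$s(\zeta_j)=i\pi(K+Bj),\qquad j=0,\dots,|\mathcal V|n_0.$$

The poles of $\sigma$ are the odd multiples of $i\pi$, each with residue $1$. Let $Y_j$ be the set of $y$ for which $\sigma(s_y)$ has a pole at $\zeta_j$. We may assume that these sets are fixed along the sequence. Comparing residues gives

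$$1=\sum_{y\in Y_j}p_y\frac{s'(\zeta_j)}{s_y'(\zeta_j)}. \tag{11}$$

**Step 3 (Shared poles).** Suppose $\lambda_y$ is finite and $y$ lies in more than $n_0$ of the sets $Y_j$. For two such indices $j,k$, the number $(s_y(\zeta_j)-s_y(\zeta_k))/(i\pi)$ is an integer. Integrating the derivative of $s_y\circ s^{-1}$ from $s(\zeta_k)$ to $s(\zeta_j)$ shows that this integer tends to $\lambda_yB(j-k)$. The two are therefore eventually equal.

So $\lambda_y$ is rational, and $s_y-\lambda_ys$ takes a single purely imaginary value at more than $n_0$ points. This function is then constant. It is real on the real axis, so it is zero. It follows that $\lambda_y(K+Bj)$ is an odd integer. Since $K+Bj$ is coprime to the denominator of $\lambda_y$, the number $\lambda_y$ is itself an odd integer. It is not $1$, because $s_y\ne s$. Thus $1/\lambda_y\le1/3$.

The other $y$ with finite $\lambda_y$ lie in at most $|\mathcal V|n_0$ of the sets altogether. Choose $j$ such that $Y_j$ contains none of them. Terms with $\lambda_y=\infty$ tend to zero, so Eq. 11 gives $1\le1/3$ in the limit, a contradiction. ∎

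*Proof of Theorem 2.3.* A posterior satisfies Eq. 3 by total probability, so it is a bounded martingale. If the conditional entropy tends to zero, its limit lies in $\{0,1\}$. Conversely, if $q$ has both stated properties, then $z=\lim_tq(x_{1:t})$ has posterior $q$ and vanishing conditional entropy.

For finiteness, append a coordinate $1$ to $f$, and let $\theta$ range over the span of the resulting vectors $\tilde f(x)$. Different $\theta$ then give different functions $q=\sigma(\langle\theta,\tilde f\rangle)$. Let $W$ be the set of $\theta$ satisfying Eq. 3.

Each context contributes one definable analytic equation. A cell either lies in $W$, or one of these equations cuts it down to a definable set of lower dimension. By induction on dimension, $W$ is defined by finitely many of the equations and is a finite union of cells. It is thus a real analytic set with finitely many isolated points. It suffices to show that every $\theta_0\in W$ whose martingale has limit in $\{0,1\}$ is isolated.

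Suppose not, and take an analytic curve as above. After rescaling, it is holomorphic on $|\tau|<3$, lies in $W$ on $[0,1]$, and has $\theta(1)\ne\theta_0$. Let $E$ be spanned by its coordinates and the constants. Put $s_t(\tau)=\langle\theta(\tau),\tilde f(x_{1:t})\rangle$.

The martingales $\sigma(s_t(0))$ and $\sigma(s_t(1))$ converge almost surely. Consider a text on which their limits differ and the first lies in $\{0,1\}$. Up to a change of sign, $s_t(0)\to+\infty$ while $s_t(1)\le M$ for some $M\ge0$. Then $\|s_t\|\to\infty$, and $\min_{[0,1]}|s_t|\le M$ for large $t$. Lemma G.1 forces $s_{t+1}=s_t$ for all large $t$, which is impossible.

So the limits agree almost surely. The two martingales then agree on every context, giving $\theta(1)=\theta_0$, a contradiction. ∎

## H Verification of the Examples

*Proof of Proposition 4.1.* Take $m$ independent uniform signs as concepts. Each token $y\in\{\pm1\}^m$ reports them, with independent errors of probability $(1-c)/2$. Let $f$ be the sum of the tokens divided by $\sqrt m$. Then (iii) holds, and (i) holds with $\rho=1/\sqrt m$. With $\lambda=\log\frac{1+c}{1-c}$, the exact probes are $\lambda\sqrt m\,e_j$, and (ii) holds with $T=1$ and $\kappa=c\lambda$. ∎

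*Proof of Proposition 4.2.* We define $f$ recursively from $f(\varnothing)=0$. At the current context, put

$$t_{ab}=\tanh\frac{f_a-f_b}2,\qquad \mu_a=\sum_ct_{ac},\qquad k_{ab}=\sum_c(1-t_{ac}t_{bc}).$$

The addition formula for $\tanh$ gives $\mu_a-\mu_b=t_{ab}k_{ab}$. For $a\neq b$, we have $2\le k_{ab}\le2m$.

Let $\Sigma_0$ have diagonal entries $m$ and off-diagonal entries $m-k_{ab}$. It is the Gram matrix of the rows of $(t_{ac})$ plus a diagonal matrix. That diagonal is at least $1$, because $t_{aa}=0$. Hence $\Sigma=\Sigma_0+E\succeq I/2$ for every symmetric $E$ with zero diagonal and $|E_{ab}|\le1/(2m)$.

Let $\alpha=c_0/m^2$ for a small absolute constant $c_0$. The $2m$ tokens are equally likely, and move $f$ by

$$\alpha^2\mu\pm\alpha\sqrt m\,\Sigma^{1/2}e_i,\qquad i=1,\dots,m.$$

We choose $E$ so that every $\sigma(f_a-f_b)$ is a martingale. Fix a pair and drop its indices. The difference $s=f_a-f_b$ moves by $d+X$, where $d=\alpha^2tk$ and $X$ is symmetric. Moreover, $\mathbb EX^2=2\alpha^2(k-E_{ab})$ and $X^2=O(\alpha^2m^2)$.

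Put $\bar t=\tanh((s+d)/2)$ and $Y=\tanh(X/2)$. Define $\chi$ by $\tanh(d/2)=t\chi$, with $\chi=\alpha^2k/2$ when $t=0$. The addition formula gives

$$\mathbb E\tanh\frac{s+d+X}2-t=\bar t(1-\bar t^2)\left[\frac{\chi(1+t^2\chi)^2}{(1+\chi)(1-t^2\chi^2)}-\mathbb E\frac{Y^2}{1-\bar t^2Y^2}\right].$$

Call the bracket $Q_{ab}(E)$. It is continuous in $E$ and symmetric in $a,b$. Its first term is $\alpha^2k/2+O(\alpha^4m^2)$, and the subtracted term is $\alpha^2(k-E_{ab})/2+O(\alpha^4m^3)$. Therefore

$$E_{ab}-2\alpha^{-2}Q_{ab}(E)=O(c_0^2/m).$$

For small $c_0$, the left side defines a continuous map of the box of allowed matrices into itself. Brouwer's theorem gives a fixed point, at which all $Q_{ab}$ vanish. We use this $E$.

For small $c_0$, the steps have norm at most $1$, which is (iii). For any unit vector $v$, some token moves $f$ along $v$ by at least $\alpha/\sqrt2-\alpha^2m^{3/2}\ge\alpha/2$, which is (i).

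In particular, $f_a-f_b$ almost surely increases by at least $\alpha/2$ infinitely often. The martingale $\sigma(f_a-f_b)$ therefore converges to $0$ or $1$. Its limit is a concept with exact log-odds $f_a-f_b$.

Finally, by Eq. 5, some token has $P_1(y)/P_0(y)\ge e^{\alpha/2}$, and this token has $P_1(y)\ge1/(2m)$. The total variation distance between $P_1$ and $P_0$ is thus at least $\alpha/(8m)$. Pinsker's inequality gives (ii) with $\kappa=\alpha^2/(32m^2)$. ∎
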